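# An $N^{\Omega(\log N)}$ lower bound for two-variable-per-constraint entailment under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Given two systems of linear inequalities with at most two variables per inequality, we ask whether the projection of the first onto certain variables is contained in that of the second. Nelson's algorithm of 1978 decides this in time $N^{O(\log N)}$, where $N$ is the length of the input. We prove that, under the exponential time hypothesis, this bound is optimal up to the constant in the exponent, even for projections onto two variables. The same holds for Nelson's bound in terms of the number of distinct coefficients. Under the strong exponential time hypothesis, no polynomial preprocessing allows the implications of a system to be tested in time $N^{1-\theta}$ for a fixed $\theta>0$. Our construction also shows that, under the exponential time hypothesis, the stochastic shortest path problem with normal travel times and the minimum product path problem require time $N^{\Omega(\log N)}$, even in planar graphs. This matches the known upper bounds up to the constant in the exponent.

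## Introduction

Suppose that two pieces of a program are described by linear inequalities, that each description has local variables of its own, and that we want to know whether the first description implies the second. For instance, the first might say that some $u$ satisfies $u\ge x$, $u\ge -x$ and $y\ge 2u$, and the second that some $v$ satisfies $y\ge v$ and $v\ge x$. Here the answer is yes.

In this paper a *constraint* is a weak linear inequality with rational coefficients, and variables range over the reals. Let $C$ and $D$ be conjunctions of two-variable constraints, and let some variables be declared *visible*. We say that $C$ *entails* $D$ if every assignment to the visible variables which extends to a solution of $C$ also extends to a solution of $D$. The length of the input in bits is denoted by $N$.

Nelson [15] gave an $N^{O(\log N)}$ algorithm which computes all the two-dimensional coordinate projections of a two-variable system. He proposed using them to test many implications with one antecedent, and Simon, King and Howe [18] later based an abstract domain for program analysis on them. Nelson also showed that his algorithm is polynomial when the coefficients come from a fixed finite set, with a degree depending on that set. He left open whether it is polynomial in general.

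The algorithm itself is not polynomial. Carstensen [3] constructed parametric shortest path problems with $N^{\Omega(\log N)}$ breakpoints. Foschini, Hershberger and Suri [6] transferred her bound to compositions of linear functions, and this yields projections with that many edges. But such a bound applies only to methods which write the projections down. Satisfiability can be decided in polynomial time without them (Aspvall and Shiloach [2], Hochbaum and Naor [10]), and linear objectives can be optimized in strongly polynomial time (Dadush et al. [5]). It is natural to hope that entailment can avoid them too. With three variables per constraint entailment is coNP-hard, by a result of Freund and Orlin [7]. With two, Nelson's algorithm makes such a hardness proof implausible.

We show that entailment cannot avoid them. Under the exponential time hypothesis (ETH) it requires time $N^{\Omega(\log N)}$, even when only two variables are visible and $D$ is $C$ with one constraint added. Hence no representation of projections, however indirect, can be both constructed and compared in polynomial time. Under ETH the exponent must also grow linearly with the number of distinct coefficients, as it does in Nelson's bound. Under the strong exponential time hypothesis (SETH), polynomial preprocessing cannot make individual implications much cheaper to test than the system is to read.

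The construction settles a second question, again under ETH. Nikolova, Kelner, Brand and Mitzenmacher [17] considered networks with independent normal travel times. They found the route most likely to meet a deadline in time $N^{O(\log N)}$, provided that the deadline exceeds the least mean travel time. Their method rests on Gusfield's bound [9] for parametric shortest paths. It also minimizes the mean plus the standard deviation, or the product of two path lengths. Fully polynomial approximation schemes are known [13, 16], but as far as we know it has remained open whether these problems can be solved exactly in polynomial time. We prove that under ETH all three require time $N^{\Omega(\log N)}$, even in planar graphs.

Our graphs use the threefold recursion of Carstensen, as simplified by Mulmuley and Shah [14]. Gajjar and Radhakrishnan [8] first obtained a planar version of it. The passage from sums to compositions is the device of [6]. Two things are new. First, we choose the weights so that the distinguished paths lie exactly on a parabola and all other paths lie strictly above it. Second, we use the vertices on a distinguished path to spell out an assignment, so that deleting vertices imposes constraints on that assignment. A graph of size $2^{O(k)}$ can then search through $2^{k^2}$ assignments.

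All our lower bounds are conditional on the hypotheses named, and we do not determine the best constants in the exponents.

## 1. The Reduction

We first record the upper bounds which are to be matched.

**Proposition.** *Entailment can be decided in time $N^{O(\log N)}$. If the coefficients of the variables take at most $d\ge1$ absolute values other than $0$ and $1$, it can be decided in time $N^{O(d)}$.*

*Proof.* Linear programming disposes of the case in which $C$ or $D$ is unsatisfiable. Eliminating the hidden variables of $D$ by the Fourier-Motzkin method produces only two-variable constraints. So the projection of $D$ is determined by its projections onto sets of at most two visible variables. Nelson's algorithm lists the constraints defining these in the stated times; the second bound is the count of slopes at the end of section 3 of [15]. Each listed constraint combines $O(N)$ of the given ones, and so has polynomial length. We test by linear programming whether $C$ implies each of them. ∎

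Our systems will come from graphs. Let $H$ be a directed acyclic graph with a *source* $s$ which no arc enters and a *sink* $t$ which no arc leaves. Let each arc $e$ carry a strictly increasing affine function $f_e$. The system $S(H)$ has a variable $x_v$ for each vertex, and the constraint $x_v\ge f_e(x_u)$ for each arc $e$ from $u$ to $v$. For a path $\pi$, we write $f_\pi$ for the composition of its functions in the order traversed.

**Lemma 1.** *Values of $x_s$ and $x_t$ extend to a solution of $S(H)$ if and only if $x_t\ge f_\pi(x_s)$ for every path $\pi$ from $s$ to $t$.*

*Proof.* The condition is necessary because the functions are increasing. Suppose that it holds. Give every other vertex $v$ reachable from $s$ the largest value of $f_\pi(x_s)$ over paths $\pi$ from $s$ to $v$. Treat the remaining vertices in reverse topological order, giving each a value low enough to satisfy the constraints on its outgoing arcs. ∎

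We reduce from the following *choice problem*. There are $k$ unknowns $v_1,\dots,v_k$ with values in $\{0,\dots,B-1\}$. For each set $U\subseteq\{1,\dots,k\}$ with $1\le |U|\le q$, we are given a list of *permitted* values of the tuple $(v_j)_{j\in U}$. A *solution* is an assignment in which all these tuples are permitted. The arity $q$ is always a constant. Put

$$L=3^k,\qquad W=k^qB,\qquad R=W^q .$$

By a *sequence* we mean a list $r=(r_1,\dots,r_L)$ of integers between $0$ and $R$ with $r_1=0$. For $0\le j\le k$, cut the positions into consecutive *$j$-blocks* of length $3^j$. If $j\ge1$, a $j$-block $\beta$ consists of three $(j-1)$-blocks $\beta_0,\beta_1,\beta_2$. Define

$$\begin{aligned}
\rho_\beta&=\text{the last entry of }\beta_0,\\
a_\beta&=(\text{the first entry of }\beta_1)-\rho_\beta,\\
b_\beta&=(\text{the last entry of }\beta_1)-(\text{the first entry of }\beta_2).
\end{aligned}$$

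The numbers $a_\beta$ and $b_\beta$, as $\beta$ ranges over the $j$-blocks, are the *readings at level $j$*. Each pair of adjacent positions supplies exactly one reading.

A level is *steady* if its readings are all equal. A sequence is *consistent* if every level is steady, and the common values $i_1,\dots,i_k$ are then its *digits*. For $k=2$ a consistent sequence looks like this:

$$0,\ i_1,\ 0,\qquad i_2,\ i_1+i_2,\ i_2,\qquad 0,\ i_1,\ 0 .$$

If levels $1,\dots,j$ are steady, then by induction every $j$-block ends with the entry with which it begins. Let $U(p)$ be the set of levels $j$ for which position $p$ lies in the middle third of its $j$-block. It follows that a consistent sequence satisfies

$$r_p=\sum_{j\in U(p)} i_j. \tag{1}$$

Conversely, (1) defines a consistent sequence for any non-negative integer digits whose sum is at most $R$. Every set of levels occurs as $U(p)$ for some $p$.

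The digit $i_j$ is meant to represent $v_j$ through the code

$$\operatorname{code}_j(v)=v\,\bigl(1+jW+j^2W^2+\dots+j^{q-1}W^{q-1}\bigr).$$

We call an entry $\rho$ *allowed* at position $p$ in any of three cases:

- $U(p)$ is empty and $\rho=0$;
- $1\le|U(p)|\le q$ and $\rho=\sum_{j\in U(p)}\operatorname{code}_j(v_j)$ for some permitted tuple;
- $|U(p)|>q$.

A sequence is *admissible* if all its entries are allowed.

Next we assign two numbers to each sequence. Put

$$\varepsilon=\frac1{100L^2R^2},\qquad w_j=\frac1{2\cdot3^{k-j}},\qquad g=\frac{\varepsilon^{2k}}{2L}.$$

Thus there are $1/w_j$ readings at level $j$. Give each block a *multiplier* $\eta$. The single $k$-block has multiplier $0$, and for a $j$-block $\beta$ with $j\ge 1$,

$$\eta(\beta_0)=\eta(\beta)-w_j\varepsilon^j,\qquad \eta(\beta_1)=2w_j\varepsilon^j,\qquad \eta(\beta_2)=-w_j\varepsilon^j. \tag{2}$$

The multiplier of a $j$-block therefore has the form $\sum_{l>j}\nu_lw_l\varepsilon^l$ with each $\nu_l\in\{-1,0,2\}$. Its absolute value is at most $2\varepsilon^{j+1}$. Regarding positions as $0$-blocks, define

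$$X(r)=\sum_{p=1}^L\eta(p)\,r_p,\qquad
Y(r)=\sum_{j=1}^k\ \sum_{j\text{-blocks }\beta}\Bigl(w_j\varepsilon^{2j}(a_\beta^2+b_\beta^2)+2\varepsilon^j\eta(\beta)\rho_\beta a_\beta\Bigr). \tag{3}$$

Each term of $Y$ involves only two adjacent entries. Indeed $Y(r)=\sum_{p<L}c_p(r_p,r_{p+1})$, where

$$c_p(\rho,\rho')=w_j\varepsilon^{2j}(\rho'-\rho)^2+2\varepsilon^j\eta(\beta)\rho(\rho'-\rho) \tag{4}$$

if positions $p$ and $p+1$ supply the reading $a_\beta$ at level $j$. If they supply $b_\beta$, the second term is omitted.

We shall prove that $Y=X^2$ on consistent sequences. Such a square contains products of digits from different levels, and no pair of adjacent entries displays two digits separately. But the first entry of a block is the sum of some of the digits of the enclosing levels. The coefficients $-1,2,-1$ in (2) take a second difference, which recovers each of those digits at its own scale.

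We use three graphs.

The graph $G$ has a vertex $(p,\rho)$ for each position $p$ and each possible entry $\rho$ there. Its source is $(1,0)$. An arc from $(p,\rho)$ to $(p+1,\rho')$ carries the two weights

$$X_e=\eta(p+1)\rho',\qquad Y_e=c_p(\rho,\rho').$$

The vertices $(L,\rho)$ are joined to a sink by arcs with both weights zero. Paths from source to sink correspond to sequences $r$, and have total weights $X(r)$ and $Y(r)$.

The graph $G^+$ is obtained from $G$ by deleting each vertex whose entry is not allowed. Its paths spell the admissible sequences.

The graph $G^-$ has one copy of each vertex $(p,\rho)$ for each of the *states* "clear", "caught", and $(j,a)$, where $1\le j\le k$ and $|a|\le R$. Take an arc of $G$ from $(p,\rho)$ to $(p+1,\rho')$ which supplies the reading $a$ at level $j$. Copies of it, with the same weights, lead

- from each state to the same state;
- from "clear" to $(j,a)$;
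- from $(j,a')$ to "caught", for each $a'\ne a$;
- from "clear" to "caught", if $\rho'$ is not allowed at position $p+1$.

The source is $(1,0)$ in state "clear". Only the vertices $(L,\rho)$ in state "caught" are joined to the sink. Thus the paths of $G^-$ spell exactly those sequences which are inconsistent or inadmissible.

To obtain constraints with few distinct coefficients, we subdivide the arcs by one fixed rule in all three graphs. An arc with weights $(X_e,Y_e)$ becomes an arc with weights $(0,Y_e)$, followed by at most $2kR$ arcs with weights of the form $(\pm w_l\varepsilon^l,0)$ whose first weights sum to $X_e$. This is possible by the form of the multipliers. Afterwards every path has at most $Z=L(2kR+1)$ arcs, and every arc satisfies $2|X_e|+|Y_e|\le1$. Give each arc the function

$$f_e(x)=x+\delta\,(2X_e\,x-Y_e),\qquad\text{where }\delta=\frac{g}{8Z^2}. \tag{5}$$

The composition along a path depends only on the sequence $r$ which it spells. We call it $f_r$.

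**Reduction.** Given a choice problem, form $G$ and $G^-$ and identify their sources to a single vertex $s$. Let $t$ be the sink of $G^-$ and $t'$ the sink of $G$. Let $C$ consist of the constraints of all the arcs, and let $E$ be the constraint $x_t\ge x_{t'}$. Declare $x_s$ and $x_t$ visible, and ask whether $C$ entails $C\wedge E$.

For fixed $q$ the reduction takes time $(3^kB)^{O(1)}$. Its numbers have $O(k^2+k\log B)$ bits. Apart from $1$, the only absolute values of coefficients are the $2k$ numbers $1\pm2\delta w_j\varepsilon^j$.

## 2. The Proof of Correctness

Everything rests on the following property of the weights.

**Theorem 1.** *If $r$ is consistent with digits $i_1,\dots,i_k$, then*

$$X(r)=\sum_{j=1}^k\varepsilon^ji_j\qquad\text{and}\qquad Y(r)=X(r)^2 .$$

*If $r$ is not consistent, then $Y(r)\ge X(r)^2+g$.*

*Proof.* For $0\le j\le k$, let $X_j$ be the sum, over the $j$-blocks $\beta$, of $\eta(\beta)$ times the first entry of $\beta$. Let $Y_j$ be the part of $Y(r)$ contributed by the levels above $j$, and put $\Delta_j=Y_j-X_j^2$. Then $X_0=X(r)$, $Y_0=Y(r)$, and $X_k=Y_k=0$.

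Suppose that all levels below $j$ are steady. Then the three parts of a $j$-block $\beta$ begin with the entries

$$\rho_\beta,\qquad \rho_\beta+a_\beta,\qquad \rho_\beta+a_\beta-b_\beta .$$

By (2), they contribute $\eta(\beta)\rho_\beta+w_j\varepsilon^j(a_\beta+b_\beta)$ to $X_{j-1}$. Let $m$ be the mean of the readings at level $j$, and $m'$ the mean of their squares. Summing over the $j$-blocks gives

$$X_j=\sum_\beta\eta(\beta)\rho_\beta,\qquad X_{j-1}=X_j+\varepsilon^jm,\qquad Y_{j-1}=Y_j+\varepsilon^{2j}m'+2\varepsilon^j\sum_\beta\eta(\beta)\rho_\beta a_\beta .$$

Hence

$$\Delta_{j-1}=\Delta_j+\varepsilon^{2j}(m'-m^2)+2\varepsilon^j\sum_\beta\eta(\beta)\rho_\beta(a_\beta-m). \tag{6}$$

If level $j$ is also steady, the last two terms vanish. For a consistent sequence we therefore have $\Delta_0=\Delta_k=0$, and $X_0=\sum\varepsilon^ji_j$.

Otherwise let $j$ be the lowest level which is not steady. Then $\Delta_0=\Delta_{j-1}$, and (6) holds. The level has $M\le 2L/3$ readings. They are integers and are not all equal, so at least $M-1$ of their unordered pairs differ. Their variance is $M^{-2}$ times the sum of the squared differences over these pairs. Thus

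$$m'-m^2\ \ge\ \frac{M-1}{M^2}\ \ge\ \frac1{2M}\ \ge\ \frac3{4L}.$$

We now bound the other terms of (6). Entries and readings have absolute value at most $R$. There are fewer than $L$ blocks at all positive levels together, and an $l$-block has multiplier at most $2\varepsilon^{l+1}$ in absolute value. Therefore

$$Y_j\ge-4LR^2\varepsilon^{2j+3},\qquad X_j^2\le4L^2R^2\varepsilon^{2j+2},$$

and the last term of (6) is at least $-8LR^2\varepsilon^{2j+1}$. Since $L\varepsilon\le1$, these three errors total at most

$$16LR^2\varepsilon^{2j+1}<\frac{\varepsilon^{2j}}{4L}.$$

So $\Delta_0\ge\varepsilon^{2j}/(2L)\ge g$. ∎

**Lemma 2.** *Every assignment $v_1,\dots,v_k$ has a consistent sequence with digits $\operatorname{code}_j(v_j)$. This sequence is admissible if and only if the assignment is a solution. Every consistent admissible sequence arises in this way.*

*Proof.* For any set $U$, the base-$W$ expansion of $\sum_{j\in U}\operatorname{code}_j(v_j)$ consists of the numbers $\sum_{j\in U}v_jj^h$ for $0\le h<q$, because each of these is less than $W$. In particular the sum is less than $R$, so (1) defines a sequence.

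If $|U|\le q$, these numbers determine the $v_j$ with $j\in U$, since a Vandermonde matrix is nonsingular. So the entry at a position with $1\le|U(p)|\le q$ is allowed exactly when the corresponding tuple is permitted.

Finally, in a consistent admissible sequence, the positions with $U(p)=\{j\}$ force $i_j$ to have the form $\operatorname{code}_j(v_j)$. ∎

The next lemma says that each consistent sequence contributes something to the projection which no other sequence can replace.

**Lemma 3.** *Let $r^*$ be consistent, let $\xi=X(r^*)$, and put*

$$\ell(x)=x+\delta\,(2\xi x-\xi^2-g/2).$$

*Then $0\le\xi\le1$, and $f_{r^*}(x)>\ell(x)$ whenever $|x|\le1$. Every sequence $r\ne r^*$ satisfies $f_r(\xi)<\ell(\xi)$.*

*Proof.* Digits lie between $0$ and $R$, so $0\le\xi\le2R\varepsilon\le1$.

Take any sequence $r$, and apply the functions (5) along its path to a number $x$ with $|x|\le1$. While the current value lies in $[-2,2]$, each function changes it by at most $2\delta$. Since $2\delta Z\le1$, induction shows that the value always stays within $2\delta Z$ of $x$. Replacing the current value by $x$ in each increment therefore causes a total error of at most $2\delta^2Z^2=\delta g/4$. That is,

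$$\bigl|f_r(x)-x-\delta\,(2xX(r)-Y(r))\bigr|\le\delta g/4. \tag{7}$$

As $Y(r^*)=\xi^2$, this proves the assertion about $f_{r^*}$.

Now let $r\ne r^*$. We have

$$2\xi X(r)-Y(r)=\xi^2-(X(r)-\xi)^2-\bigl(Y(r)-X(r)^2\bigr).$$

If $r$ is inconsistent, this is at most $\xi^2-g$ by theorem 1. If $r$ is consistent, its digits first differ from those of $r^*$ at some level $j$. Then

$$|X(r)-\xi|\ge\varepsilon^j-2R\varepsilon^{j+1}\ge\varepsilon^k/2,$$

and the same bound holds because $\varepsilon^{2k}/4\ge g$. By (7), $f_r(\xi)\le\xi+\delta(\xi^2-3g/4)<\ell(\xi)$. ∎

**Theorem 2.** *The system $C$ of the reduction entails $C\wedge E$ if and only if the choice problem has no solution.*

*Proof.* The constraint $E$ is that of an arc from $t'$ to $t$ carrying the identity function. By lemma 1, the projection of $C\wedge E$ is defined by the inequalities $x_t\ge f_r(x_s)$ for all sequences $r$. The projection of $C$ is defined by those for which $r$ is inconsistent or inadmissible.

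If there is no solution, then by lemma 2 these two sets of inequalities are the same. If there is a solution, let $r^*$ be its sequence, which is consistent and admissible. By lemma 3 the point $(\xi,\ell(\xi))$ lies in the projection of $C$, but violates $x_t\ge f_{r^*}(x_s)$. ∎

## 3. The Proof of the Time Bounds

ETH asserts that, for some $c>0$, the satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{cn})$. SETH asserts that for every $c<1$ there is a $q$ for which the satisfiability of $q$-CNF formulas cannot be decided in time $O(2^{cn})$. (See [11].) We use two known consequences of ETH.

**Theorem** (Impagliazzo, Paturi and Zane [12]; Chen, Huang, Kanj and Xia [4]). *Assume ETH. There is a $c>0$ such that 3-colorability of graphs with $n$ vertices cannot be decided in time $O(2^{cn})$. There is no computable function $F$ such that the existence of a $k$-clique in a graph with $n$ vertices can be decided in time $F(k)\,n^{o(k)}$.*

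**Theorem 3.** *Assume ETH, and consider the problem of deciding whether $C$ entails $C\wedge E$, where $C$ is a conjunction of two-variable constraints, $E$ is one more such constraint, and two variables are visible.*

*(a) There is a $c>0$ such that the problem cannot be solved in time $O(N^{c\log N})$, even if all its numbers have $O(\log^2N)$ bits.*

*(b) There is no computable function $F$ such that it can be solved in time $F(d)\,N^{o(d)}$, where $d$ is the number of absolute values other than $0$ and $1$ taken by the coefficients of the variables.*

*Proof.* (a) Given a graph with $n$ vertices, put $k=\lceil\sqrt n\,\rceil$ and divide the vertices into $k$ groups of at most $k$ each. Let $B=3^k$, and let $v_j$ encode a coloring of group $j$ with three colors. Take $q=2$, and permit a tuple when it colors the union of its groups properly. This choice problem has a solution if and only if the graph is 3-colorable.

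The reduction takes time $2^{O(k)}$. It produces an instance with $3^k\le N\le2^{O(k)}$ whose numbers have $O(k^2)$ bits. By theorem 2, an $O(N^{c\log N})$ algorithm would decide 3-colorability in time $2^{O(cn)+O(\sqrt n)}$, where the implied constants are absolute. For small $c$ this contradicts ETH.

(b) Given a graph with $B$ vertices and a number $k$, let each $v_j$ name a vertex. Take $q=2$, permit every single value, and permit a pair when its two vertices are adjacent. The solutions are the ordered $k$-cliques. The reduction gives $N\le(3^kB)^{O(1)}$ and $d\le2k$. So an algorithm of the stated kind would find cliques in time $F'(k)B^{o(k)}$ for a computable $F'$. ∎

The coefficient values in (b) depend on the instance; only their number is bounded. The proof of (b) also shows that a polynomial algorithm for entailment would find $k$-cliques in time $2^{O(k)}B^{O(1)}$. So to exclude polynomial time it is enough to assume $\mathrm{FPT}\ne\mathrm{W}[1]$.

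We turn to the testing of many implications with one antecedent. Once Nelson's algorithm has stored the projections, a two-variable consequence can be tested by binary search in $O(\log^2N)$ arithmetic operations. Nothing comparable is possible after polynomial preprocessing. We use the splitting of variables due to Williams [19], in the unbalanced form used by Abboud and Vassilevska Williams [1].

**Theorem 4.** *Assume SETH, and let $c\ge1$ and $0<\theta<1$ be constants. No algorithm can preprocess a satisfiable conjunction $C$ of two-variable constraints in time $O(N^c)$, and then decide in time $O(N^{1-\theta})$ whether $C$ implies a given two-variable constraint of at most $\log_2^2N$ bits.*

*Proof.* Fix $q$, and take a $q$-CNF formula with $n$ variables. Call $n_1=\lfloor n/(2c)\rfloor$ of the variables *stored*. Put $k=\lceil\sqrt n\,\rceil$ and $B=2^k$, and divide the other variables into $k$ groups of at most $k$ each. Let $v_j$ encode an assignment to group $j$.

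Each assignment $\sigma$ to the stored variables gives a choice problem of arity $q$. A tuple is permitted if, together with $\sigma$, it satisfies every clause whose unstored variables all lie in its groups. The solutions are exactly the ways of completing $\sigma$ to a satisfying assignment.

Form the graph $G^+$ for each $\sigma$. Identify all the sources to one vertex $s$ and all the sinks to one vertex $t$. Let $C$ be the resulting system together with $-1\le x_s\le1$. It is satisfiable by lemma 1. It has length $2^{n_1}\le N\le2^{n_1+O(\sqrt n)}$, and can be built in time $2^{n_1+O(\sqrt n)}$. The weights, and hence the functions $f_r$, do not depend on $\sigma$.

Given an assignment to the unstored variables, let $r^*$ be its consistent sequence, and let $\ell$ be as in lemma 3. By lemmas 1 and 3, $C$ implies $x_t\ge\ell(x_s)$ if and only if $r^*$ is spelled by one of the graphs. By lemma 2, this happens if and only if some $\sigma$ completes the assignment to a satisfying one.

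Theorem 1 lets us compute $\ell$ from the digits of $r^*$ in time polynomial in $n$. The query has $O(n)$ bits, which is at most $\log_2^2N$ for large $n$. Preprocessing $C$ and asking all $2^{n-n_1}$ queries would therefore decide satisfiability in time

$$2^{n/2+o(n)}+2^{(1-\theta/(2c))\,n+o(n)} .$$

The leading coefficients in the exponents are less than $1$ and do not depend on $q$. This contradicts SETH. ∎

## 4. The Bound for Shortest Paths

Let each edge of a graph carry positive rational numbers $\mu_e$ and $\tau_e$, and let $\mu$ and $\tau$ denote their sums along a path. If the edges have independent normal travel times with means $\mu_e$ and variances $\tau_e$, then the path most likely to meet a deadline $T$ is the one which maximizes $(T-\mu)/\sqrt\tau$.

**Theorem 5.** *Assume ETH. There is a $c>0$ such that none of the following problems about paths between two given vertices can be solved in time $O(N^{c\log N})$:*

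*(a) minimize $\mu+\sqrt\tau$;*

*(b) maximize $(T-\mu)/\sqrt\tau$, where $T$ is given and exceeds the least value of $\mu$;*

*(c) minimize $\mu\tau$.*

*This holds for planar directed acyclic graphs, and also for planar undirected graphs.*

*Proof.* Take the choice problem from the proof of theorem 3(a), and its graph $G^+$ before subdivision. We may assume that every position has an allowed entry, since otherwise there is no solution.

We first make the graph planar. By (4),

$$c_p(\rho,\rho')=A(\rho)+A'(\rho')-\kappa\rho\rho'$$

for functions $A,A'$ and a number $\kappa$, all depending on $p$. Moreover $\kappa\ge2\varepsilon^{2j}(w_j-2\varepsilon)>0$.

Replace the arcs between positions $p$ and $p+1$ by a square grid. Number its rows $0,\dots,R$ from the top and its columns $0,\dots,R$ from the left. Its arcs point right and down. A rightward arc in row $h$ has weights $(0,\kappa h)$, and a downward arc has weights $(0,0)$. Connect the grid as follows.

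- Join $(p,\rho)$ to the left end of row $\rho$ by an arc with weights $(0,\ A(\rho)-\kappa R\rho)$.
- Join the bottom of column $R-\rho'$ to $(p+1,\rho')$ by an arc with weights $(\eta(p+1)\rho',\ A'(\rho'))$.

A route from $(p,\rho)$ to $(p+1,\rho')$ makes $R-\rho'$ rightward moves, all in rows numbered at least $\rho$. Its second weight is therefore at least $c_p(\rho,\rho')$, with equality if it makes all these moves in row $\rho$.

Draw each grid standing on its lower left corner. Its incoming arcs then arrive from the left and its outgoing arcs leave to the right, both in increasing order of the entry from top to bottom. So the grids can be placed side by side without crossings.

Write $X$ and $Y$ for the total weights of a directed path from source to sink in the resulting planar graph. Such a path spells an admissible sequence $r$, and has $X=X(r)$ and $Y\ge Y(r)$. By theorem 1 and lemma 2, we always have $Y\ge X^2$. If the choice problem has a solution, some path has $Y=X^2$. If it has none, every path has $Y\ge X^2+g$.

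Let $V$ be the number of vertices, and put

$$Q=1+\sum_e(|X_e|+|Y_e|),\qquad K=8VQ^2/g .$$

Place the vertices in topological order at equally spaced points of $[0,1]$, with the source at $0$ and the sink at $1$. Let $\lambda_e\ge1/V$ be the distance by which arc $e$ advances. The $\lambda_e$ sum to $1$ along every directed path from source to sink.

For (a) and (b), put

$$\mu_e=K\lambda_e+X_e,\qquad \tau_e=K^2\lambda_e-2KX_e+Y_e,\qquad T=2K .$$

These numbers are positive by the choice of $K$. A directed path has

$$\mu=K+X<T,\qquad \tau=(K-X)^2+(Y-X^2).$$

Hence $\mu+\sqrt\tau\ge2K$ and $(T-\mu)/\sqrt\tau\le1$. In each case equality holds exactly when $Y=X^2$.

For (c), use the positive numbers

$$\mu_e=K\lambda_e+X_e+Y_e/K,\qquad \tau_e=K\lambda_e-X_e .$$

A directed path has

$$\mu\tau=K^2+(Y-X^2)-XY/K,$$

and $|XY|/K\le Q^2/K\le g/8$. So the minimum is at most $K^2+g/8$ if there is a solution, and at least $K^2+7g/8$ if there is none.

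Now forget the directions. A simple path from source to sink which uses some arc backward has $\sum\lambda_e\ge1+2/V$. In (a) and (b) it therefore has $\mu>K$ and $\tau>K^2$, so that $\mu+\sqrt\tau>2K$ and $(T-\mu)/\sqrt\tau<1$. In (c) it has $\mu\ge K+1$ and $\tau\ge K+1$. Such paths do not affect any of the three tests.

In every case an optimal path tells us, by rational arithmetic, whether the choice problem has a solution. The instances are built in time $2^{O(k)}$, so the conclusion follows as in theorem 3(a). ∎
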